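\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assump}{Assumption}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}

\title{Mortality and Healthcare under Epstein-Zin Preferences:\\ a Short Proof by H\"older's Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the theorem of Aurand and Huang on how an Epstein-Zin agent should consume, invest, and pay for healthcare. The hypotheses are theirs: a Black-Scholes market, elasticity of intertemporal substitution $\psi>1$, risk aversion $1/\psi<\gamma\neq1$, a positive Merton consumption rate, and a smooth, strictly concave efficacy of healthcare that satisfies Inada's conditions and is not too large. We factor discounted utility into three processes, and H\"older's inequality then bounds the utility of every strategy. This replaces the Hamilton-Jacobi-Bellman verification and the estimates on controlled mortality that it requires. The differential equation for the consumption rate is solved by shooting, instead of Perron's method. The proof also shows that the optimal strategy remains optimal among all strategies with an admissible utility process and nonnegative wealth, with no integrability or transversality condition on wealth.
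\end{abstract}

\textbf{MSC (2010):} 91G10, 93E20.

\section{Introduction}\label{sec:intro}
Adult death rates rise roughly exponentially with age, a regularity known as the Gompertz law \cite{Gompertz}. Guasoni and Huang \cite{GH} made the speed of this rise a decision variable: an agent with power utility can slow it down by spending part of his wealth on healthcare. Aurand and Huang \cite{AH} carried the model over to Epstein-Zin preferences, with relative risk aversion $\gamma$ and elasticity of intertemporal substitution $\psi$. We keep their standing condition.

\begin{assump}\label{A1}
$\psi>1$ and $1/\psi<\gamma\neq1$.
\end{assump}

Set $\theta:=(1-\gamma)/(1-1/\psi)$, and let $\delta>0$ be the rate of time preference. The main result of \cite{AH}, Theorem 4.1 therein, assumes a positive Merton consumption rate and an efficacy function as in Assumption~\ref{A2} below. It states that the optimal utility at wealth $x$ and mortality $m$ is
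\[
\delta^\theta\frac{x^{1-\gamma}}{1-\gamma}\,u^*(m)^{-\theta/\psi},
\]
where $u^*$ is the unique increasing concave solution of a nonlinear ordinary differential equation (ODE), and it gives an optimal strategy in terms of $u^*$.

The proof in \cite{AH}, the only one we know of, has several layers. The function $u^*$ is taken from \cite{GH}, where it is built from viscosity solutions by a version of Perron's method. A comparison principle for infinite-horizon backward stochastic differential equations (BSDEs) yields a verification theorem for the Hamilton-Jacobi-Bellman (HJB) equation. The hypotheses of that theorem are then checked in three parameter regimes, once for an arbitrary strategy and once for the candidate. When $\gamma>1$, this takes a pathwise study of controlled mortality, asymptotics of the incomplete gamma function, and a strengthened transversality condition on wealth.

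In this paper, we derive the upper bound from one algebraic identity. For any strategy, a suitably discounted flow of utility equals
\[
\frac{\delta^\theta}{1-\gamma}\,(\text{deflated consumption})^{1-\gamma}\,(\text{a probability density})^{1-\theta}\,(\text{an annuity})^{\theta/\psi};
\]
see \eqref{identity}. The three exponents add up to one. The expected time integrals of the three factors are at most $x$, exactly $1$, and at most $1/u^*(m)$, each by one application of the product rule. H\"older's inequality then produces the formula above as an upper bound, and an explicit computation shows that the candidate attains it. Since the candidate value function is never evaluated along a competing strategy, its growth need not be controlled. As a result, the conditions that \cite{AH} places on the wealth of competing strategies can be dropped, apart from nonnegativity.

The ODE is also elementary once it is written in terms of the elasticity $mu'(m)/u(m)$. It can then be solved for $u'$, and it has a strip that solutions can leave but not enter. Some solution stays in the strip forever, and a sign argument shows that this solution is strictly concave. Uniqueness follows from the formula for the optimal utility.

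The ingredients have a history. Representing a recursive utility as a time-additive one with an endogenous discount rate goes back to Geoffard \cite{Geoffard}, El Karoui, Peng, and Quenez \cite{EPQ}, and Dumas, Uppal, and Wang \cite{DUW}. The work closest to ours in method is Matoussi and Xing \cite{MX}. On a finite horizon and without mortality, they combine this representation with the budget constraint of \cite{KLS,CH} and arrive at a dual BSDE. They too obtain optimality among nonnegative wealth processes. For time-additive power utility, duality bounds by H\"older's inequality are standard; see \cite{GR,GW,LMK}. What we add is the three-factor identity, which needs no dual equation and confines the effect of healthcare on mortality to the annuity. The admissibility conditions of \cite{AH} are modeled on Melnyk, Muhle-Karbe, and Seifried \cite{MMS}. Other infinite-horizon verification arguments, for $\theta>0$ and without controlled mortality, appear in \cite{HHJ,BL,Tai}. Our shooting argument is the scalar case of Wa\.zewski's principle \cite{Wazewski}, and deducing uniqueness from verification is a familiar device, used for instance in \cite{BL}.

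Section~\ref{sec:EZ} defines the utility process and gives its time-additive representation. Section~\ref{sec:PF} states the control problem, proves the upper bound, and links it to the ODE. Section~\ref{sec:main} presents the main theorem. The remaining proofs are in Appendix~\ref{sec:proofs}. No result of \cite{AH} or \cite{GH} is used in any proof.

\section{Epstein-Zin Preferences with Controlled Mortality}\label{sec:EZ}
We work on a filtered probability space $(\Omega,\F,(\F_t)_{t\ge0},\P)$ under the usual conditions. We take $\F_0$ to be trivial; otherwise, condition on $\F_0$ in the arguments below. Consumption $c$ and the fraction $h$ of wealth spent on healthcare are nonnegative progressively measurable processes with locally integrable paths. Given $\beta>0$ and a concave efficacy function $g:[0,\infty)\to[0,\infty)$, mortality follows
\begin{equation}\label{M}
dM_t=(\beta-g(h_t))M_t\,dt,\qquad M_0=m>0.
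\end{equation}
A fraction $\zeta\in(0,1]$ of wealth is passed on at death. Utility during life is generated by the driver
\[
F(c,m,v):=\delta\frac{c^{1-1/\psi}}{1-1/\psi}\big((1-\gamma)v\big)^{1-1/\theta}-\delta\theta v-(1-\zeta^{1-\gamma})mv,\qquad (1-\gamma)v>0.
\]
The last term accounts for the random lifetime \cite[Proposition 2.1]{AH}. The main theorem of \cite{AH} concerns the BSDE with this driver, so we start from there.

By Assumption~\ref{A1}, $\theta<1$ and $\theta$ has the sign of $1-\gamma$. We often use
\begin{equation}\label{exponents}
1-\gamma=(\psi-1)\frac{\theta}{\psi},\qquad\text{equivalently}\qquad \gamma=(1-\theta)+\frac\theta\psi.
\end{equation}
Fix a constant $k>0$, to be specified in \eqref{k}, and set
\[
a:=(\psi-1)\frac{1-\zeta^{1-\gamma}}{1-\gamma}\ge0,\qquad \tilde c_0(m):=k+am,\qquad \Lambda:=\delta\theta+(1-\theta)k,
\]
\[
G_t(\eta):=\exp\Big(-\Lambda t-\eta\gamma a\int_0^tM_s\,ds\Big),\qquad G_t:=G_t(1).
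\]
Note that $a=0$ if and only if $\zeta=1$.

\begin{definition}\label{def:V}
A utility process for $(c,h)$ is a semimartingale $V$, with $(1-\gamma)V>0$, such that
\begin{gather}
dV_t=-F(c_t,M_t,V_t)\,dt+d\mathscr M_t\quad\text{for some martingale }\mathscr M,\label{BSDE}\\
\E\Big[\sup_{s\le t}|V_s|\Big]<\infty\ \text{ for all }t\ge0,\qquad \lim_{t\to\infty}\E\big[G_t|V_t|\big]=0,\label{TC}\\
V_t\le\delta^\theta\,\tilde c_0(M_t)^{-\theta}\frac{c_t^{1-\gamma}}{1-\gamma}\quad\text{for all }t\ge0.\label{bound}
\end{gather}
\end{definition}

The pairs $(c,h)$ with a utility process are those called $k$-admissible in \cite[Definition 2.3]{AH}. The conditions become more transparent in the variables
\begin{equation}\label{q}
Y_t:=(1-\gamma)V_t,\qquad q_t:=\delta c_t^{1-1/\psi}Y_t^{-1/\theta},\qquad \rho_t:=\delta+\frac{aM_t}{\psi}.
\end{equation}
Since $1-\zeta^{1-\gamma}=a\theta/\psi$, conditions \eqref{BSDE} and \eqref{bound} are equivalent, for either sign of $1-\gamma$, to
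\begin{equation}\label{Y}
dY_t=-\theta(q_t-\rho_t)Y_t\,dt+(1-\gamma)\,d\mathscr M_t\qquad\text{and}\qquad q_t\ge\tilde c_0(M_t).
\end{equation}
Also, by \eqref{exponents},
\begin{equation}\label{G}
G_t=\exp\Big(-\int_0^t\big[(1-\theta)\tilde c_0(M_s)+\theta\rho_s\big]ds\Big).
\end{equation}

For a nonnegative process $\phi$, write $\|\phi\|:=\E\int_0^\infty\phi_t\,dt$. The following standard fact will be applied four times.

\begin{lemma}\label{lem:mass}
Let $dP_t=-\phi_t\,dt+dN_t$, where $P,\phi\ge0$ and $N$ is a local martingale. Then $\|\phi\|\le P_0$. Equality holds if $\E[\sup_{s\le t}P_s]<\infty$ for all $t$ and $\E[P_t]\to0$ as $t\to\infty$.
\end{lemma}

\begin{proof}
For a localizing sequence $(\tau_n)$ of $N$, we have $P_0=\E\int_0^{t\wedge\tau_n}\phi_s\,ds+\E[P_{t\wedge\tau_n}]$. Let $n\to\infty$ and then $t\to\infty$. The last term is nonnegative, and it vanishes in the limit under the extra conditions.
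\end{proof}

\begin{proposition}\label{prop:rep}
A pair $(c,h)$ has at most one utility process, denoted by $V^{c,h}$. When it exists, $q$ has locally integrable paths and
\begin{equation}\label{rep}
Y_0=\|qDY\|,\qquad\text{where}\quad D_t:=\exp\Big(-\int_0^t\big[(1-\theta)q_s+\theta\rho_s\big]ds\Big).
\end{equation}
\end{proposition}

\begin{proof}
See Appendix~\ref{app:rep}.
\end{proof}

\section{Problem Formulation}\label{sec:PF}
Let $B$ be an $(\F_t)$-Brownian motion. The market has interest rate $r>0$ and one stock, with excess return $\mu\in\R$ and volatility $\sigma>0$. If a progressively measurable fraction $\pi$ of wealth is held in the stock, wealth evolves as
\begin{equation}\label{X}
dX_t=X_t(r+\mu\pi_t-h_t)\,dt-c_t\,dt+\sigma\pi_tX_t\,dB_t,\qquad X_0=x>0.
\end{equation}
From now on, $k$ is the Merton consumption rate, written $k^*$ in \cite{AH} and assumed to be positive:
\begin{equation}\label{k}
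k:=\psi\delta-(\psi-1)R>0,\qquad\text{where}\quad R:=r+\frac{\lambda^2}{2\gamma},\quad\lambda:=\frac\mu\sigma.
\end{equation}
Together with \eqref{exponents}, this choice gives
\begin{equation}\label{relations}
\psi\rho_t=\tilde c_0(M_t)+(\psi-1)R,\qquad \Lambda=\gamma k+(1-\gamma)R.
\end{equation}

\begin{definition}\label{def:P}
Let $\cA$ be the set of $(c,\pi,h)$ such that $(c,h)$ has a utility process and \eqref{X} has a unique solution $X$, which is nonnegative. Let $\cP$ consist of the strategies in $\cA$ that satisfy
\begin{equation}\label{P}
\E\Big[\sup_{s\le t}X_s^{1-\gamma}\Big]<\infty,\quad \E\Big[\sup_{s\le t}\pi_sX_s^{1-\gamma}\Big]<\infty\quad\text{for all }t,\qquad \lim_{t\to\infty}\E\big[G_t(\eta)X_t^{1-\gamma}\big]=0.
\end{equation}
Here $\eta=1$ if $\gamma<1$ or $\zeta=1$. Otherwise, the limit is required for some $\eta\in(1-1/\gamma,1)$.
\end{definition}

The set $\cP$ is the class of permissible strategies in \cite[Definition 4.2]{AH}, and the problem posed there is
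\begin{equation}\label{problem}
v(x,m):=\sup_{(c,\pi,h)\in\cP}V^{c,h}_0.
\end{equation}

\subsection{A General Upper Bound}
Define
\[
Z_t:=\exp\Big(\frac{(1-\gamma)\lambda}{\gamma}B_t-\frac{(1-\gamma)^2\lambda^2}{2\gamma^2}t\Big),\qquad
S_t:=\exp\Big(-\int_0^t\big[\tilde c_0(M_s)+(\psi-1)h_s\big]ds\Big).
\]
The process $Z$ is a martingale with finite second moments, so $\E[\sup_{s\le t}Z_s]<\infty$ by Doob's inequality. The number $\|ZS\|\in(0,1/k]$ can be read as the price of an annuity. It depends on the strategy only through $h$.

\begin{theorem}\label{thm:bound}
Under Assumption~\ref{A1} and \eqref{k}, every $(c,\pi,h)\in\cA$ satisfies
\begin{equation}\label{upper}
V_0^{c,h}\le\delta^\theta\frac{x^{1-\gamma}}{1-\gamma}\,\|ZS\|^{\theta/\psi}.
\end{equation}
\end{theorem}

\begin{proof}
Let $\xi_t:=\exp\big(-\lambda B_t-(r+\lambda^2/2)t+\int_0^th_s\,ds\big)$ and $Q_t:=\exp\big(-\int_0^tq_s\,ds\big)$. By the product rule,
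\[
d(\xi X)=-\xi c\,dt+\xi X(\sigma\pi-\lambda)\,dB,\qquad d(ZQ)=-ZqQ\,dt+Q\,dZ.
\]
As $Q_t\le e^{-kt}$ by \eqref{Y}, Lemma~\ref{lem:mass} yields
\begin{equation}\label{masses}
\|\xi c\|\le x,\qquad \|ZqQ\|=1.
\end{equation}
The definitions of $\xi$, $Z$, and $S$, along with \eqref{exponents} and \eqref{relations}, give
\[
\xi_t^{1-\gamma}Z_t^\gamma=\exp\Big((1-\gamma)\int_0^t(h_s-R)\,ds\Big),\qquad
S_t^{\theta/\psi}=\exp\Big(-\int_0^t\big[\theta\rho_s+(1-\gamma)(h_s-R)\big]ds\Big).
\]
Hence $D=Q^{1-\theta}\xi^{1-\gamma}Z^\gamma S^{\theta/\psi}$. By \eqref{q}, $qY=\delta^\theta c^{1-\gamma}q^{1-\theta}$. Multiplying these two equalities and splitting $Z^\gamma=Z^{1-\theta}Z^{\theta/\psi}$, we obtain
\begin{equation}\label{identity}
qDY=\delta^\theta\,(\xi c)^{1-\gamma}\,(ZqQ)^{1-\theta}\,(ZS)^{\theta/\psi}.
\end{equation}

If $\gamma<1$, the three exponents are positive and sum to one. H\"older's inequality for $d\P\otimes dt$, with \eqref{rep} and \eqref{masses}, gives $Y_0\le\delta^\theta x^{1-\gamma}\|ZS\|^{\theta/\psi}$. If $\gamma>1$, rewrite \eqref{identity} as
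\[
(ZqQ)^{1-\theta}=\delta^{-\theta}\,(qDY)\,(\xi c)^{\gamma-1}\,(ZS)^{-\theta/\psi}.
\]
The exponents $1$, $\gamma-1$, and $-\theta/\psi$ are positive and sum to $1-\theta$. Taking the power $1/(1-\theta)$ and applying H\"older's inequality gives $1\le\delta^{-\theta}Y_0\,x^{\gamma-1}\|ZS\|^{-\theta/\psi}$. In both cases, \eqref{upper} follows from $V^{c,h}_0=Y_0/(1-\gamma)$.
\end{proof}

\begin{remark}
Our conventions cost no generality. Local integrability of $c$ and $h$ is implied by \eqref{X}: nonnegative wealth is absorbed at zero while \eqref{Y} forces $c>0$, so $X$ is continuous and positive. The condition $Y>0$ describes the domain of $F$, and for $\gamma>1$ it also follows from \eqref{bound}. For $\gamma<1$, \eqref{upper} survives if one sets $F(0,m,0):=0$ and lets $Y$ vanish. Indeed, with $\tau_n:=\inf\{t:Y_t\le1/n\}$, stopping \eqref{DY} at $\tau_n\wedge T$ gives
\[
Y_0\le\E\int_0^{\tau_n}q_tD_tY_t\,dt+\frac{e^{|\Lambda|T}}{n}+\E[G_TY_T].
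\]
Bound the first term by H\"older's inequality on $[0,\tau_n)$ as above, and let $n\to\infty$ and then $T\to\infty$.
\end{remark}

\subsection{Reduction to an Ordinary Differential Equation}
It remains to bound the annuity. The relevant equation is \cite[(3.17)]{AH}, which we write with the factor $mu'(m)$ inside the supremum:
\begin{equation}\label{ODE}
0=u^2-\tilde c_0(m)u-\beta mu'+\sup_{h\ge0}\big\{mu'g(h)-(\psi-1)uh\big\},\qquad m>0.
\end{equation}
A classical solution is one in $C^1((0,\infty))$. For $u>0$, dividing by $u$ turns \eqref{ODE} into
\begin{equation}\label{ODE'}
u=\tilde c_0+H(\eps),\qquad\text{where}\quad \eps(m):=\frac{mu'(m)}{u(m)},\quad H(z):=\inf_{h\ge0}\big\{z(\beta-g(h))+(\psi-1)h\big\}.
\end{equation}

\begin{lemma}\label{lem:annuity}
If $u$ is a positive classical solution of \eqref{ODE}, then $\|ZS\|\le1/u(m)$ for every $h$.
\end{lemma}

\begin{proof}
The process $P:=ZS/u(M)$ satisfies
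\[
dP=-P\big[\tilde c_0(M)+(\psi-1)h+\eps(M)(\beta-g(h))\big]dt+(P/Z)\,dZ.
\]
By \eqref{ODE'}, the bracket is at least $u(M)$. Since $Pu(M)=ZS$, Lemma~\ref{lem:mass} gives the claim.
\end{proof}

\section{The Main Result}\label{sec:main}
We now impose the conditions of \cite{AH} on the efficacy function.

\begin{assump}\label{A2}
The function $g$ is twice differentiable on $(0,\infty)$, with $g'>0$ and $g''<0$ there, and $g(0)=0$, $g'(0+)=\infty$, $g'(\infty)=0$. With $I:=(g')^{-1}$,
\[
\beta_0:=\beta-g(I(\psi-1))>0.
\]
\end{assump}

For $z\in(0,1]$, the infimum defining $H(z)$ is attained at $\hat h(z):=I((\psi-1)/z)$. For $z=0$, it is attained at $\hat h(0):=0$. The function $\hat h$ is continuous and increasing on $[0,1]$, and differentiable on $(0,1]$. Thus $H$ is continuous on $[0,1]$ with $H(0)=0$, and the first-order condition for $\hat h$ gives
\begin{equation}\label{H}
H'(z)=\beta-g(\hat h(z))\in[\beta_0,\beta],\qquad H''(z)\le0,\qquad 0<z\le1.
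\end{equation}
In particular, $H$ maps $[0,1]$ increasingly onto $[0,\underline\beta]$, where $\underline\beta:=H(1)>0$.

\begin{lemma}\label{lem:ODE}
Let Assumptions~\ref{A1} and \ref{A2} hold, with $k>0$ and $\zeta<1$. Then \eqref{ODE} has a strictly increasing, strictly concave classical solution $u$ with $\tilde c_0<u<\tilde c_0+\underline\beta$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:ODE}.
\end{proof}

The next statement is \cite[Theorem 4.1]{AH}, with the addition that $\cP$ may be enlarged to $\cA$.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{A1} and \ref{A2} hold, and let $k>0$ in \eqref{k}. If $\zeta<1$, then \eqref{ODE} has exactly one nonnegative, strictly increasing, strictly concave classical solution $u^*$. If $\zeta=1$, let $u^*\equiv k$. In either case, for all $x,m>0$,
\begin{equation}\label{value}
v(x,m)=\sup_{(c,\pi,h)\in\cA}V_0^{c,h}=\delta^\theta\frac{x^{1-\gamma}}{1-\gamma}\,u^*(m)^{-\theta/\psi}.
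\end{equation}
This value is attained by the strategy
\begin{equation}\label{optimal}
c_t^*:=u^*(M_t)X_t,\qquad \pi_t^*:=\frac{\mu}{\gamma\sigma^2},\qquad h^*_t:=I\Big((\psi-1)\frac{u^*(M_t)}{M_t(u^*)'(M_t)}\Big),
\end{equation}
which belongs to $\cP$. For $\zeta=1$, the last formula means $h^*\equiv I(\infty)=0$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\begin{remark}
The statement in \cite{AH} does not single out $\zeta=1$, but its proof uses $u^*\equiv k$ in that case. This reading is forced, because no nonnegative, strictly increasing, concave solution exists when $a=0$. Such a solution would have $0<\eps\le1$, so $u=k+H(\eps)$ would be bounded. Yet $\eps=H^{-1}(u-k)$ would be increasing, so that $u(m)\ge u(1)m^{\eps(1)}$ for $m\ge1$.
\end{remark}

\begin{remark}
In \cite[Lemma 4.2]{AH}, $u^*$ is also compared with explicit solutions of the model without healthcare. Those finer estimates are not part of the main theorem, and we neither use nor reprove them.
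\end{remark}

\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Proof of Proposition~\ref{prop:rep}}\label{app:rep}
Let $V$ be a utility process. As $Y$ is the sum of a martingale and a continuous adapted process, $Y_{T-}=\E[Y_T\mid\F_{T-}]>0$ at every bounded predictable time $T$. The predictable section theorem then gives $Y_->0$; for both facts, see \cite[Section I.2]{JS}. So the paths of $Y$ are bounded away from zero on compact intervals. The drift in \eqref{Y} is locally integrable, and therefore so is $q$.

By \eqref{Y}, \eqref{G}, and $\theta<1$, we have $D_t\le G_t\le e^{|\Lambda|t}$. The product rule gives
\begin{equation}\label{DY}
d(DY)=-qDY\,dt+(1-\gamma)D\,d\mathscr M.
\end{equation}
In view of \eqref{TC}, the equality case of Lemma~\ref{lem:mass} yields \eqref{rep}.

For uniqueness, observe that $F_v(c,M,V)=-(1-\theta)q-\theta\rho$, so $dD=F_v(c,M,V)D\,dt$. As a function of $V$, $q$ is nonincreasing, since $\theta$ and $1-\gamma$ have the same sign. Hence $F$ is convex in $v$. If $V'$ is another utility process, the drift of $D(V-V')$ is
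\[
D\big[F(c,M,V')-F(c,M,V)-F_v(c,M,V)(V'-V)\big]\ge0.
\]
By \eqref{TC} and the bounds on $D$, the process $D(V-V')$ is thus a submartingale that tends to $0$ in $L^1$. This implies $V\le V'$, and $V=V'$ by symmetry. \qed

\subsection{Proof of Lemma~\ref{lem:ODE}}\label{app:ODE}
{\bf (i) Existence.} Let $J:\R\to[0,1]$ equal $H^{-1}$ on $[0,\underline\beta]$, $0$ to the left of this interval, and $1$ to its right. By \eqref{H}, $J$ is Lipschitz. Consider
\begin{equation}\label{explicit}
mu'=u\,J(u-\tilde c_0(m)).
\end{equation}
The right-hand side is locally Lipschitz and bounded by $|u|$. Hence exactly one solution passes through each point of $(0,\infty)\times\R$; it is defined on all of $(0,\infty)$ and depends continuously on that point. For any solution, $y:=u-\tilde c_0$ satisfies
\[
my'=-am<0\quad\text{where }y\le0,\qquad\qquad my'=k+y>0\quad\text{where }y\ge\underline\beta.
\]
Consequently, $y(n)\in[0,\underline\beta]$ implies $0<y<\underline\beta$ on $(0,n)$.

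For $n\in\mathbb N$, let $K_n$ be the set of values $u(1)$ of the solutions with $y(n)\in[0,\underline\beta]$. Each $K_n$ is a continuous image of $[0,\underline\beta]$, and we have just shown that $K_{n+1}\subseteq K_n$. By compactness, these sets have a common point. The corresponding solution satisfies $0<y<\underline\beta$ on $(0,\infty)$. Then $u>0$ and $\eps=H^{-1}(y)\in(0,1)$, so $u$ solves \eqref{ODE'} and $u'>0$. As $J$ is $C^1$ on $(0,\underline\beta)$, \eqref{explicit} also shows that $u$ is $C^2$.

\medskip
\noindent{\bf (ii) Strict concavity.} Differentiating \eqref{ODE'} and the definition of $\eps$ gives
\begin{equation}\label{diff}
u'=a+H'(\eps)\eps',\qquad \eps'=\frac{(1-\eps)u'+mu''}{u}.
\end{equation}
Eliminating $\eps'$, we find that
\[
\Psi:=1-\frac{a}{u'}-\frac{(1-\eps)H'(\eps)}{u}=\frac{mH'(\eps)}{uu'}\,u''.
\]
Thus $\Psi$ is differentiable and has the sign of $u''$. At a point where $\Psi\ge0$, \eqref{diff} yields $\eps'>0$ and $u'>a$. At such a point, the positive functions $a/u'$, $1-\eps$, and $H'(\eps)$ have nonpositive derivatives, and $1/u$ has a negative one. So $\Psi'>0$ wherever $\Psi\ge0$.

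If $\Psi(m_0)\ge0$ for some $m_0$, it follows that $\Psi\ge0$ on $[m_0,\infty)$. Then $y'=u'-a\ge u'(m_0)-a>0$ on $[m_0,\infty)$, which contradicts $y<\underline\beta$. Therefore $u''<0$ everywhere. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
If $\zeta<1$, let $u$ be \emph{any} nonnegative, strictly increasing, concave classical solution of \eqref{ODE}; one exists by Lemma~\ref{lem:ODE}. Then $u>0$, and concavity gives $0<mu'(m)\le u(m)$, that is, $0<\eps\le1$. If $\zeta=1$, let $u\equiv k$, which solves \eqref{ODE} with $\eps\equiv0$. We prove \eqref{value} and the optimality of \eqref{optimal} with $u$ in place of $u^*$. Since \eqref{value} determines $u$ from $v$, this also proves uniqueness.

\medskip
\noindent{\bf (i) The upper bound.} The right-hand side of \eqref{upper} increases with $\|ZS\|$, as $\theta$ and $1-\gamma$ have the same sign. By Theorem~\ref{thm:bound} and Lemma~\ref{lem:annuity},
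\begin{equation}\label{final}
V_0^{c,h}\le\delta^\theta\frac{x^{1-\gamma}}{1-\gamma}\,u(m)^{-\theta/\psi}\qquad\text{for all }(c,\pi,h)\in\cA.
\end{equation}
As $\cP\subseteq\cA$, it suffices to show that \eqref{optimal} lies in $\cP$ and achieves equality.

\medskip
\noindent{\bf (ii) Attainment.} The healthcare rule in \eqref{optimal} is $h^*_t=\hat h(\eps(M_t))$. Under it, \eqref{M} is an autonomous equation for $\log M$ whose right-hand side is continuous with values in $[\beta_0,\beta]$. By separation of variables, it has a unique global solution, which is deterministic and satisfies $M_t\to\infty$. Put
\[
u_t:=u(M_t),\qquad y_t:=u_t-\tilde c_0(M_t)=H(\eps(M_t)).
\]
Both $y_t$ and $h_t^*$ are nonnegative, continuous, and bounded, and both vanish if $\zeta=1$. The wealth equation is linear with deterministic coefficients, and its solution satisfies
\begin{equation}\label{X*}
X_t^{1-\gamma}=x^{1-\gamma}Z_t\exp\Big((1-\gamma)\int_0^t(R-u_s-h_s^*)\,ds\Big).
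\end{equation}

Define $Y_t:=\delta^\theta X_t^{1-\gamma}u_t^{-\theta/\psi}$. With $c^*_t=u_tX_t$, formula \eqref{q} gives $q_t=u_t\ge\tilde c_0(M_t)$. As $h^*_t$ attains the infimum in \eqref{ODE'},
\[
\frac{d}{dt}\log u_t=\eps(M_t)(\beta-g(h^*_t))=u_t-\tilde c_0(M_t)-(\psi-1)h_t^*.
\]
Combining this with \eqref{X*}, \eqref{exponents}, and \eqref{relations}, we get
\begin{equation}\label{Y*}
Y_t=Y_0Z_t\exp\Big(-\theta\int_0^t(u_s-\rho_s)\,ds\Big).
\end{equation}
So $Y$ and $X^{1-\gamma}$ both equal $Z$ times a continuous deterministic function. Hence $Y$ satisfies \eqref{Y}, with the martingale term $\int(Y/Z)\,dZ$, and the integrability conditions in \eqref{TC} and \eqref{P} hold.

Only the two limits remain. From \eqref{G} and \eqref{Y*}, and from \eqref{relations} and \eqref{X*},
\begin{align*}
\E[G_tY_t]&=Y_0\exp\Big(-\int_0^t\big[k+aM_s+\theta y_s\big]ds\Big),\\
\E\big[G_t(\eta)X_t^{1-\gamma}\big]&=x^{1-\gamma}\exp\Big(-\int_0^t\big[k+(1-\gamma+\eta\gamma)aM_s+(1-\gamma)(y_s+h_s^*)\big]ds\Big).
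\end{align*}
Take any $\eta\in(1-1/\gamma,1]$, so that $1-\gamma+\eta\gamma>0$. Both integrands tend to $\infty$ if $\zeta<1$, and both equal $k>0$ if $\zeta=1$. Thus both expectations tend to $0$. We conclude that $V^{c^*,h^*}=Y/(1-\gamma)$, that $(c^*,\pi^*,h^*)\in\cP$, and that this strategy achieves equality in \eqref{final}. \qed

\end{document}
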